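# Tight Hardness for Learning Intersections of Halfspaces with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiegel used the parallel pancakes distribution to show that, under exponential hardness of worst-case lattice problems, intersections of $\omega(\log\log N)$ halfspaces in dimension $N$ cannot be learned efficiently from random examples. We ask whether pancakes can also be hidden from a learner that requests the labels of points of its own choice. Against queries of unlimited precision they cannot. We show that on the Boolean cube they can.

Under the same type of assumption, weakly learning an intersection of $k$ halfspaces with polynomially bounded weights takes time $N^{\Omega(k)}$, even with membership queries. This holds from constant $k$ up to $k=N^{\Omega(1)}$, and it matches the $N^{O(k)}$ upper bound from automata learning. The bound improves on the known lattice-based hardness even for learners without queries. Super-polynomial hardness for $\omega(1)$ halfspaces persists when the queries may use any constant number of bits of precision more than the examples. Finally, for arbitrary weights and every $k\ge2$, we show that membership queries on the cube do not help at all, assuming collision-resistant hashing.

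Our main tool forces a learner's queries to be averages of a few known examples, without adding any halfspaces.

## 1 Introduction

This work asks whether intersections of few halfspaces remain hard to learn when the learner can experiment with the target. In $\mathbb R^N$, membership queries remove the difficulty entirely. Building on work of Baum [Bau91], Kwek and Pitt [KP98] learn any intersection of $k$ halfspaces in time polynomial in $N$, $k$ and the bit length. In particular, they learn the hard instances of Tiegel [Tie24]. Their algorithm searches along line segments, so its queries are far more precise than the examples. We study what happens when the precision is limited.

**Definition 1.1.** A *$(k,W)$-polytope* is a set $P=\{z\in\mathbb R^N: u_1(z)\ge0,\dots,u_k(z)\ge0\}$. Here the $u_j$ are affine functions whose coefficients, including the constant term, are integers of absolute value at most $W$. We write $P(z)=+1$ if $z\in P$, and $P(z)=-1$ otherwise.

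A learner *with $L$-queries* receives examples $(x,P(x))$, where $x$ follows an arbitrary distribution on $\{0,1\}^N$. It may also ask for $P(z)$ at any $z\in\{0,\frac1L,\dots,1\}^N$.

The case $L=1$ is the usual PAC model with membership queries. We say that an algorithm *weakly learns in time $T$* if, for every target and distribution, it stops within $T$ steps and with probability at least $2/3$ outputs a hypothesis of error at most $\frac12-\frac1T$. The hypothesis may be an arbitrary circuit.

**Previous hardness results.** Without queries, Klivans and Sherstov [KS09] proved lattice-based hardness for $N^\varepsilon$ halfspaces. Tiegel [Tie24] proved the time lower bound $N^{\Omega(k/(\log k+\log\log N))}$ under exponential lattice hardness. Daniely and Vardi [DV21] obtained hardness for $\omega(1)$ halfspaces from local pseudorandom generators, and the bound $N^{\Omega(k)}$ from a specific candidate generator.

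These results do not apply to learners with queries. For instance, the $\omega(1)$ result of [DV21] goes through DNF formulas with few terms, and $k$-term DNFs can be learned with queries in time $2^{O(k)}\mathrm{poly}(N)$ [BR95]. The general method for neutralizing queries, due to Angluin and Kharitonov [AK95], needs super-logarithmically many halfspaces (see Section 1.1).

**Hardness assumption and main results.** The problem $\mathrm{SIVP}_\alpha$ asks, given an $n$-dimensional lattice, for $n$ linearly independent lattice vectors whose maximum length is within a factor $\alpha$ of optimal. We use the assumption of [Tie24], with the exponent made explicit.

**Assumption 1.2.** For every polynomial $\alpha(n)$ there is $\delta>0$ such that every quantum algorithm for $\mathrm{SIVP}_\alpha$ with running time $2^{\delta n}$ fails in all sufficiently large dimensions $n$.

Our first result determines the complexity of learning with membership queries, up to a constant factor in the exponent.

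**Theorem 1.3.** Under Assumption 1.2 there is $c>0$ such that, for $1/c\le k\le N^c$, no algorithm with membership queries weakly learns $(k,N)$-polytopes in time $N^{ck}$. Conversely, these polytopes can be learned with membership queries to error $\varepsilon$ in time $N^{O(k)}\mathrm{poly}(1/\varepsilon)$.

The upper bound is standard, and our contribution is the lower bound. It rules out polynomial time for $\omega(1)$ halfspaces. Even for learners that make no queries, it removes both logarithmic losses from the bound of [Tie24].

The restriction to the cube might look fragile, since a learner with $2$-queries can already test the midpoint of any two examples. The hardness survives this too.

**Theorem 1.4.** Under Assumption 1.2 there is $c>0$ with the following property. Let $2\le k\le\log N$ and $L\ge1$, and suppose that
$$\kappa:=\frac{\sqrt{k/L^3}}{\log k}\ \ge\ \frac1c .$$
Then no algorithm with $L$-queries weakly learns $(k,N)$-polytopes in time $N^{c\kappa}$.

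Thus $\omega(1)$ halfspaces are hard for every constant $L$, and $\log N$ halfspaces are hard for $L=(\log N)^{0.3}$.

Our last result concerns arbitrary weights and includes the case of two halfspaces.

**Theorem 1.5.** Assume that collision-resistant hash functions secure against polynomial-size circuits exist, and fix $k\ge2$. If intersections of $k$ halfspaces on the cube are PAC learnable in polynomial time with membership queries, then they are PAC learnable in polynomial time without them.

Writing coordinates in binary extends the conclusion to integer points in $\mathbb R^N$, with running time polynomial in the bit length. So a query algorithm for two halfspaces on the cube would solve the long-standing problem of learning two halfspaces from random examples.

**Future work.** We do not prove super-polynomial hardness for any constant $k$. We also do not know the correct exponent for $L\ge2$, or the smallest $L$ at which time $\mathrm{poly}(N,k)$ becomes possible. Our lower bounds reach only $O(\log\log N)$ additional bits of precision.

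### 1.1 More on Previous Results

The closest work is [AK95], which shows that membership queries do not help to learn CNF formulas. There, each example carries a digital signature together with a transcript of its verification, and the target rejects invalid transcripts. We use the same idea of authenticating examples. However, that construction spends clauses on every gate of the verifier, and a verifier of size $O(\log N)$ can be fooled by exhaustive search. It therefore does not reach $O(\log N)$ halfspaces. It also says nothing about fractional queries.

Gopalan, Klivans and Meka [GKM12] learn functions of $k$ halfspaces with membership queries under product distributions on the cube, in polynomial time for constant $k$. Theorem 1.5 gives an obstacle to extending this to all distributions. Goldberg and Kwek [GK00] studied the precision of queries as a resource for identifying polytopes exactly.

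Recent progress has concerned learning without queries. Alman, Patel and Servedio [APS26], Patel and Vempala [PV26], and Lu [Lu26] give algorithms with running times around $2^{\sqrt N}$. Vardi [Var26] proves lattice-based hardness for intersections of sparse halfspaces by way of juntas, which are easy to learn with queries.

## 2 Technical Overview

**Sealing a list of examples.** Suppose the reduction holds a list of labelled points, much longer than the learner's running time. It commits to the unlabelled points with a Merkle tree [Mer87]. It then appends to each point a transcript showing that the point belongs to the tree. On the cube, validity of a transcript can be expressed by linear equations.

Many linear equations can be compressed into a few by taking random combinations. This is Freivalds' test [Fre77], and a related closure property of exact threshold functions appears in [HP10]. We choose $k$ such combinations that sum to zero, and add a large multiple of one of them to each of the $k$ halfspaces. Valid points are unaffected. An invalid point makes some combination negative, except with probability $N^{-\Omega(k)}$. Hence the reduction can answer every query without knowing the target. The failure probability has exactly the scale needed for a tight bound.

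**Interleaving the pancakes.** In the pancakes instance, the label records whether a hidden linear form $t$ is close to an integer or to a half-integer. In [Tie24], each halfspace cuts off a block of consecutive negative pancakes, using a polynomial of degree $\Theta(n/k)$. Counting unordered monomials already replaces the dimension $n^{O(n/k)}$ used there by $k^{O(n/k)}$.

To reach $2^{O(n/k)}\mathrm{poly}(n)$, we let each halfspace cut off every $k$-th negative pancake. Geometrically, we wrap $t$ around a circle of circumference $k$ and take the target to be a regular $k$-gon. The functions involved are cosines of frequency $1/k$. They have norm $2^{O(n/k)}$ in a Gaussian kernel space, so a random sketch produces short Boolean strings.

**Averages of examples.** When $L>1$, the average of $L$ valid points satisfies all our equations. We first ensure that these are the only new valid queries, by lifting the transcript to level $L+2$ of the Sherali–Adams hierarchy [SA90].

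The labels of averages must also be predictable. This fails for the $k$-gon, where the midpoint of two negative examples reveals whether they violate the same side. We therefore use a second instance, in which each example consists of $k$ independent pancake samples with a common label. Halfspace $j$ reads only sample $j$. As in [Tie23], it decodes that sample correctly unless $t$ lies in the tails. We arrange that it is nearly tight on positive samples and strongly violated on negative ones. Any $L$ examples have a position $j$ at which none of them lies in the tails. So their average is positive exactly when all of them are.

## 3 Preliminaries

**Notation.** Logarithms are to base 2, and all statements are for sufficiently large $N$. The parameters $k$ and $L$ are efficiently computable functions of $N$. As is customary for continuous LWE, we describe the reductions using real arithmetic.

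**Continuous LWE.** Fix $\gamma=2\sqrt n$ and $\beta=n^{-2}$. In the *planted* case a uniformly random unit vector $w\in\mathbb R^n$ is chosen once. Each sample is then a pair $(x,\theta)$ with
$$x\sim \mathcal N\big(0,\tfrac1{2\pi}I_n\big),\qquad e\sim \mathcal N\big(0,\tfrac{\beta^2}{2\pi}\big),\qquad \theta=\gamma\langle w,x\rangle+e \bmod 1 .$$
In the *null* case $x$ has the same distribution, and $\theta$ is independent and uniform in $[0,1)$.

We use two known consequences of Assumption 1.2. The first is the worst-case reduction for this problem, applied in the exponential regime as in [Tie24].

**Fact 3.1** ([BRST21, Corollary 3.2]). Under Assumption 1.2 there is $\delta\in(0,1]$ such that, for all large $n$, algorithms running in time $2^{\delta n}$ cannot distinguish planted from null samples with advantage $1/2$.

**Fact 3.2** ([Ajt96, MR07]). Under Assumption 1.2 there is a family of keyed functions $h:\{0,1\}^{2m}\to\{0,1\}^m$ with the following properties. Keys can be sampled, and the functions evaluated, in time $\mathrm{poly}(m)$. For all large $m$, algorithms running in time $2^{\sqrt m}$ find a collision for a random key with probability at most $1/100$.

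The family in Fact 3.2 is Ajtai's hash function in lattice dimension $\Theta(m/\log m)$.

## 4 Simulating Membership Queries

**Definition 4.1.** A list $(b_1,y_1),\dots,(b_M,y_M)\in\{0,1\}^{N_0}\times\{\pm1\}$ is *$(k,W,L)$-robust* if there is a $(k,W)$-polytope $P_0$ such that, for all indices $i_1,\dots,i_L$, not necessarily distinct,
$$\frac{b_{i_1}+\dots+b_{i_L}}{L}\in P_0\iff y_{i_1}=\dots=y_{i_L}=+1 .$$

For $L=1$ this only says that the list is consistent with a $(k,W)$-polytope.

**Proposition 4.2.** Let $k\ge2$, $L,R\ge1$, $M=2^\ell$ and $m\ge N_0$. Let $h:\{0,1\}^{2m}\to\{0,1\}^m$ have circuits of size $\mathrm{poly}(m)$. From $h$ and $b_1,\dots,b_M\in\{0,1\}^{N_0}$ one can compute distinct points $X_1,\dots,X_M\in\{0,1\}^{N_1}$, where $N_1=(m\ell)^{O(L)}$, and a deterministic procedure $\mathcal O$ with the following properties.

1. On input $z\in\{0,\frac1L,\dots,1\}^{N_1}$, the procedure reads at most $L$ of the labels $y_i$. It returns either a label or a collision of $h$.
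2. Suppose the labelled list is $(k,W,L)$-robust. Then there is a random $(k,\,kRWN_1^5)$-polytope $P$ that always satisfies $P(X_i)=y_i$ for all $i$. For every fixed $z$ on which $\mathcal O$ returns a label,
$$\Pr[P(z)\ne\mathcal O(z)]\le R^{-(k-1)} .$$

The construction, and each call to $\mathcal O$, take time $\mathrm{poly}(M,N_1)$.

*Proof.* **The encoding.** Pad the $b_i$ with zeros to $m$ bits and place them at the leaves of a complete binary tree. Label each internal node with the hash of the labels of its two children.

Consider a circuit of fan-in two that receives an index $i$, a string $b\in\{0,1\}^m$, and $\ell$ sibling labels. It recomputes the labels along the path from leaf $i$, and accepts if it arrives at the true root label. It has $S=\mathrm{poly}(m,\ell)$ wires, and we may assume $S\ge L+2$.

Call $\omega\in\{0,1\}^S$ *valid* if every gate is computed correctly and the output wire equals 1. Each of these constraints involves at most three wires. Every leaf $i$ gives a valid assignment $\omega^{(i)}$. If a valid assignment has index $i$ but $b\ne b_i$, then it yields a collision of $h$ at the first node of the path whose recomputed label equals the true one.

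The coordinates of $\mathbb R^{N_1}$ are indexed by pairs $(I,\alpha)$ with $I\subseteq[S]$, $|I|\le L+2$ and $\alpha\in\{0,1\}^I$. Thus $2S+1\le N_1\le(2S+1)^{L+2}$. Set
$$(X_i)_{I,\alpha}=\mathbf 1\big[\omega^{(i)}|_I=\alpha\big].$$
These points are distinct, because they determine the index. All of them satisfy the following equations:

- $z_{\emptyset}=1$;
- $z_{I,\alpha}=z_{I\cup\{p\},(\alpha,0)}+z_{I\cup\{p\},(\alpha,1)}$ whenever $|I|\le L+1$ and $p\notin I$;
- $z_{I,\alpha}=0$ whenever $I$ is the set of wires of a constraint and $\alpha$ violates it.

Write the equations as $E_1(z)=\dots=E_s(z)=0$. There are $s\le N_1^2$ of them, and their coefficients lie in $\{0,\pm1\}$. Let $\pi(z)$ consist of the coordinates $z_{\{p\},1}$, where $p$ ranges over the first $N_0$ wires carrying $b$. Then $\pi(X_i)=b_i$.

**Decomposing a solution.** Suppose $z\in\{0,\frac1L,\dots,1\}^{N_1}$ satisfies all the equations. We claim that one can efficiently find valid assignments $\omega^1,\dots,\omega^L$ such that
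$$z_{\{p\},1}=\frac1L\sum_{r=1}^L\omega^r_p\qquad\text{for every wire }p. \tag{1}$$

By the first two groups of equations, $\mu_I(\alpha):=z_{I,\alpha}$ defines probability distributions that are consistent under taking marginals. Each has at most $L$ atoms, since its probabilities are multiples of $1/L$.

Start with $I=\emptyset$, and keep adding a wire to $I$ as long as some wire increases the number of atoms. This process stops with $|I|\le L-1$. At that point every atom $\alpha$ of $\mu_I$ has exactly one extension to an atom of $\mu_{I\cup\{p\}}$, for each $p\notin I$. These extensions define a full assignment $\omega^\alpha\in\{0,1\}^S$.

Let $J$ be a set of at most three wires, so that $|I\cup J|\le L+2$. By consistency, the only atom of $\mu_{I\cup J}$ extending $\alpha$ is the restriction of $\omega^\alpha$, and it has mass $\mu_I(\alpha)$. Hence $\mu_J(\omega^\alpha|_J)>0$. The third group of equations now shows that $\omega^\alpha$ is valid. Taking $J=\{p\}$ gives $z_{\{p\},1}=\sum_\alpha\mu_I(\alpha)\,\omega^\alpha_p$. Listing each $\omega^\alpha$ exactly $L\mu_I(\alpha)$ times proves the claim.

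**The procedure.** If $z$ violates an equation, $\mathcal O$ returns $-1$. Otherwise it computes the decomposition (1), and reads off the indices $i_1,\dots,i_L$ of the assignments. If some $\omega^r$ carries a string other than $b_{i_r}$, it returns the resulting collision. If not, then
$$\pi(z)=\tfrac1L(b_{i_1}+\dots+b_{i_L}), \tag{2}$$
and it returns $+1$ exactly when $y_{i_1}=\dots=y_{i_L}=+1$. This proves property 1.

**The polytope.** Let $u_1,\dots,u_k$ define the polytope $P_0$ of Definition 4.1. Choose independent uniform $\rho_{j,\nu}\in\{1,\dots,R\}$, and set
$$\Lambda_j=\sum_{\nu=1}^s\rho_{j,\nu}E_\nu\quad(j<k),\qquad \Lambda_k=-\sum_{j<k}\Lambda_j,\qquad B=2LW(N_0+1).$$
Define $P$ by the $k$ inequalities
$$u_j(\pi(z))+B\,\Lambda_j(z)\ge0 .$$
The coefficients are integers of absolute value at most $W+BkRs\le kRWN_1^5$.

If $z$ satisfies the equations, then all $\Lambda_j(z)$ vanish and $P(z)=P_0(\pi(z))$. Robustness gives $P(X_i)=y_i$. Together with (2), it also gives $P(z)=\mathcal O(z)$ whenever a label is returned.

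Suppose instead that some $E_\nu(z)\ne0$. The values $\Lambda_1(z),\dots,\Lambda_{k-1}(z)$ are independent, and each is zero with probability at most $1/R$. The $k$ values $\Lambda_j(z)$ are multiples of $1/L$ and sum to zero. So unless all of them vanish, one is at most $-1/L$. Since $|u_j(\pi(z))|\le W(N_0+1)<B/L$, the corresponding inequality fails, and $P(z)=-1=\mathcal O(z)$. ∎

In a *simulated run* of a learner, we answer example requests with $(X_i,y_i)$ for uniformly random $i$, and we answer queries with $\mathcal O$. We stop if a collision appears. If the learner works in a dimension $N>N_1$, we append zeros to the examples and ignore the extra coordinates of queries.

A simulated run does not depend on the coefficients $\rho_{j,\nu}$. A union bound over its queries therefore gives the following.

**Corollary 4.3.** A simulated run of $T$ steps reads at most $LT$ labels. If the list is robust, then except with probability $TR^{-(k-1)}$ the run either finds a collision, or coincides with a genuine run that uses the same coins, the target $P$, and the uniform distribution on the $X_i$.

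## 5 Hardness Under Lattice Assumptions

We first turn continuous LWE samples into Boolean strings and describe the distinguisher. We then construct the two instances.

### 5.1 From Pancakes to Boolean Strings

Given a sample $(x,\theta)$ and a label $y\in\{\pm1\}$, let $\theta'=\theta+\frac{1-y}4 \bmod 1$. If $\|x\|^2>n$, replace $x$ by zero. Define the unit vector
$$v=\frac{\big(x,\ \theta',\ \sqrt{n+1-\|x\|^2-\theta'^2}\big)}{\sqrt{n+1}}\in\mathbb R^{n+2}.$$
In the null case the distribution of $v$ does not depend on $y$.

In the planted case let $\sigma=\sqrt{n+1}\,(\gamma w,-1,0)$, so that $\|\sigma\|\le3n$. We have $\Pr[\|x\|^2>n]\le2^{-2n}$ and $\Pr[|e|>1/n]\le2e^{-\pi n^2}$. Hence, with probability $1-o(1)$, each of up to $2^n$ samples satisfies
$$t:=\langle\sigma,v\rangle=\gamma\langle w,x\rangle-\theta',\qquad \operatorname{dist}\Big(t,\ \mathbb Z+\frac{1-y}4\Big)\le\frac1n. \tag{3}$$

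For $\lambda>0$ and an entire function $F(t)=\sum_r f_rt^r$, define the norm
$$\|F\|_\lambda^2=e^\lambda\sum_{r\ge0}f_r^2\,\frac{r!\,(3n)^{2r}}{\lambda^r}.$$
In particular, $\|1\|_\lambda=e^{\lambda/2}$. The next lemma combines two standard tools: kernel representations of analytic functions, as in [SSS11], and random hyperplane sketches [Cha02].

**Lemma 5.1.** Let $v_1,\dots,v_M\in\mathbb R^{n+2}$ be unit vectors, with $M\le2^n$. Let $\lambda>0$, $H\ge1$ and $N_0=\lceil C_0H^2n\rceil$, where $C_0$ is a large absolute constant. In randomized time $\mathrm{poly}(M,N_0)$ one can compute $b_1,\dots,b_M\in\{0,1\}^{N_0}$ with the following property.

Fix any $\sigma$ with $\|\sigma\|\le3n$ and any $F$ with $\|F\|_\lambda\le H$. With probability at least $1-2^{-2n}$ there is an affine function $u$ such that
$$|u(b_i)-F(\langle\sigma,v_i\rangle)|\le1\quad\text{for all }i,$$
and $(N_0+1)u$ has integer coefficients of absolute value at most $6N_0^2$.

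*Proof.* Consider the vectors
$$\varphi_i=e^{-\lambda/2}\bigoplus_{r\ge0}\sqrt{\lambda^r/r!}\;v_i^{\otimes r},\qquad \psi=e^{\lambda/2}\bigoplus_{r\ge0}f_r\sqrt{r!/\lambda^r}\;\sigma^{\otimes r}.$$
Then $\|\varphi_i\|=1$, $\|\psi\|\le H$, and $\langle\varphi_i,\psi\rangle=F(\langle\sigma,v_i\rangle)$.

Let $g_1,\dots,g_{N_0}$ be independent standard Gaussian vectors in the span of these $M+1$ vectors. Set $(b_i)_p=\mathbf 1[\langle g_p,\varphi_i\rangle\ge0]$. The algorithm does not need $\psi$ to do this. The vector $(\langle g_p,\varphi_i\rangle)_i$ is a centered Gaussian with the known covariance matrix $\big(e^{\lambda(\langle v_i,v_{i'}\rangle-1)}\big)_{i,i'}$, and so it can be sampled directly.

For the analysis, put
$$u_0(b)=\frac{\sqrt{\pi/2}}{N_0}\sum_{p=1}^{N_0}(2b_p-1)\langle g_p,\psi\rangle .$$
At $b=b_i$ the summands are independent. Each has mean $\sqrt{2/\pi}\,\langle\varphi_i,\psi\rangle$ and sub-Gaussian norm $O(H)$. So $u_0(b_i)$ differs from $F(\langle\sigma,v_i\rangle)$ by more than $1/2$ with probability at most $2e^{-\Omega(N_0/H^2)}\le2^{-4n}$. Moreover, $|\langle g_p,\psi\rangle|\le N_0$ for all $p$, except with probability $2^{-4n}$.

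Take a union bound, and round each coefficient of $u_0$ to the nearest multiple of $1/(N_0+1)$. Rounding changes the values on the cube by at most $1/2$. The rounded coefficients have absolute value at most $3N_0$, which gives the stated bound. ∎

### 5.2 The Reduction

**Proposition 5.2.** There are absolute constants $C_1,C_2$ such that the following holds under Assumption 1.2. Suppose that
$$n,k,L\le N\le T\le\min\{N^{k/8},2^{n/5}\}\qquad\text{and}\qquad (N_0nk)^{C_1L}\le N .$$
Let $M$ be the least power of two that is at least $100LT^2$. Suppose that in time $T^{O(1)}$ one can turn at most $Mk$ samples into a list $(b_i,y_i)_{i\le M}$ with $b_i\in\{0,1\}^{N_0}$, such that:

- in the null case, the labels are uniform, independent, and independent of the strings $b_i$;
- in the planted case, the list is $(k,6N_0^2,L)$-robust with probability $1-o(1)$.

Then a time-$T$ weak learner with $L$-queries for $(k,N)$-polytopes yields a time-$T^{C_2}$ distinguisher with advantage at least $1/2$.

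*Proof.* Apply Proposition 4.2 with $m=\max\{N_0,n^4\}$, a random hash function from Fact 3.2, and $R=\lfloor\sqrt N\rfloor$. Since $\log M=O(n)$, we have $N_1=(N_0n)^{O(L)}$. For large enough $C_1$ this gives $N_1\le N$, and the weights of $P$ are at most $kR\cdot6N_0^2\cdot N_1^5\le N$.

Perform a simulated run of at most $T$ steps. Output *planted* if it produces a hypothesis that agrees with at least $(\frac12+\frac1T)M$ of the pairs $(X_i,y_i)$. Otherwise output *null*. The total time is $T^{O(1)}$.

**Null case.** The run reads at most $LT\le M/(100T)$ labels. Conditioned on the run, the remaining labels are independent and uniform. By Hoeffding's inequality, we output *planted* with probability at most $\exp(-M/(2T^2))\le e^{-50}$.

**Planted case.** The whole experiment, including the generation of planted samples, takes time $2^{O(n)}\le2^{\sqrt m}$. By Fact 3.2 it finds a collision with probability at most $1/100$. Also $k\ge8$, because $N\le N^{k/8}$, and hence $TR^{-(k-1)}\le N^{k/8-k/4}=o(1)$.

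By Corollary 4.3, the simulated run coincides with a genuine one except with probability $1/100+o(1)$. A genuine run succeeds with probability at least $2/3$. So we output *planted* with probability at least $0.6$. ∎

In both applications the labels are chosen independently and uniformly, so the null condition holds by Section 5.1. We also have $Mk\le T^5\le2^n$, so (3) and Lemma 5.1 apply.

### 5.3 Boolean Queries

*Proof of Theorem 1.3.* Let $a>0$ be a small absolute constant, and let $c>0$ be small in terms of $a$ and $\delta$. Set $n=\lfloor ak\log N\rfloor$, $T=N^{ck}$ and $L=1$. Each example uses one sample.

**The list is consistent with $k$ halfspaces.** Let $\tau$ be the average of $\cos(0.2\pi/k)$ and $\cos(0.8\pi/k)$. The difference of these two numbers is
$$2\sin(0.5\pi/k)\sin(0.3\pi/k)\ge1.2/k^2 .$$
For $j=0,\dots,k-1$ define
$$F_j(t)=4k^2\Big(\tau-\cos\frac{2\pi(t-j-\frac12)}{k}\Big).$$

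Assume (3). If $y=+1$, then $t$ is at distance at least $0.4$ from $j+\frac12+k\mathbb Z$ for every $j$. Hence $F_j(t)\ge2.4$ for all $j$. If $y=-1$, then $t$ is within $0.1$ of $j+\frac12+k\mathbb Z$ for some $j$, and for this $j$ we have $F_j(t)\le-2.4$.

Take $\lambda=6\pi n/k$. The $r$-th Taylor coefficient of the cosine above has absolute value at most $(2\pi/k)^r/r!$. Its squared norm is therefore at most $e^\lambda\sum_r\lambda^r/r!=e^{2\lambda}$. It follows that $\|F_j\|_\lambda\le H:=8k^2e^\lambda$.

Apply Lemma 5.1, with a union bound over $j$. The resulting affine functions approximate the $F_j$ to within 1. So the list is $(k,6N_0^2,1)$-robust with probability $1-o(1)$.

**Parameters.** We have $e^{2\lambda}\le N^{55a}$ and $k\le N^c\le N^a$. Hence $N_0nk\le N^{64a}$, and the dimension condition of Proposition 5.2 holds for $a\le1/(64C_1)$.

Next, $N\le T\le2^{(2c/a)n}$. For small enough $c$ the remaining conditions hold and $T^{C_2}\le2^{\delta n}$. A time-$T$ weak learner would therefore contradict Fact 3.1.

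**The upper bound.** An automaton can read $x\in\{0,1\}^N$ while storing its position and the $k$ partial sums. This takes $N^{O(k)}$ states. Angluin's algorithm [Ang87] PAC learns automata with membership queries in time polynomial in the number of states, $N$ and $1/\varepsilon$. The view of halfspaces as read-once branching programs is also the basis of [GKM12]. ∎

### 5.4 Queries on a Finer Grid

*Proof of Theorem 1.4.* Choose small constants $a$ and then $c$ as before. Set $n=\lfloor a\kappa\log N\rfloor$ and $T=N^{c\kappa}$. Since $\kappa\ge1/c$, we have
$$L^3\le k\le\log N\le n\le(\log N)^{3/2}.$$

Let $d$ be the least multiple of 4 that is at least $200n\sqrt{L/k}$. Then
$$200\sqrt{nL}\le d\le204\,n\sqrt{L/k}\le n .$$

Example $i$ now uses $k$ independent samples, all with the same label $y_i$. They give vectors $v_{i,1},\dots,v_{i,k}$ and, in the planted case, values $t_{i,j}=\langle\sigma,v_{i,j}\rangle$.

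**A nearly tight halfspace.** Let $Q$ be the degree-$d$ Taylor polynomial of $\cos2\pi t$ at zero. The Taylor polynomials of the cosine are alternately upper and lower bounds on the whole real line. Since $4\mid d$, this gives
$$0\le Q(t)-\cos2\pi t\le\frac{(2\pi|t|)^{d+2}}{(d+2)!}\qquad\text{for all }t\in\mathbb R .$$
Call $t$ *central* if $|t|\le d/40$. For central $t$ the right-hand side is at most $2^{-d}\le1/(4L)$.

Put $F=4L(Q-1)+2$. Under (3), and for large $n$, we obtain three bounds:

- If $y=+1$, then $\cos2\pi t\ge1-2\pi^2/n^2$, so $F(t)\ge1$, whether or not $t$ is central.
- If $t$ is central, then $F(t)\le3$.
- If $t$ is central and $y=-1$, then $\cos2\pi t\le-\frac12$, so $F(t)\le3-6L$.

Take $\lambda=d$. Using $\sum_{r\le d}\xi^r/r!\le(e\xi/d)^d$ for $\xi\ge d$, we get
$$\|Q\|_\lambda^2\le e^d\sum_{r\le d}\frac1{r!}\Big(\frac{(6\pi n)^2}{d}\Big)^r\le\Big(\frac{6\pi en}{d}\Big)^{2d}\le k^d .$$
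Hence $\|F\|_\lambda\le H:=10Lk^{d/2}$.

For each $j$, apply Lemma 5.1 to $v_{1,j},\dots,v_{M,j}$. Let $b_i$ be the concatenation of the $k$ strings obtained for example $i$. With probability $1-o(1)$ there are affine functions $u_1,\dots,u_k$, each reading its own block, such that $|u_j(b_i)-F(t_{i,j})|\le1$ for all $i,j$.

**Few values lie in the tails.** For fixed $i$, the $k$ variables $\gamma\langle w,x_{i,j}\rangle$ are independent centered Gaussians of variance $2n/\pi$. A chi-square variable with $k$ degrees of freedom exceeds $2k+6n$ with probability at most $e^{-2n}$ [LM00]. Since $k\le n$, with probability $1-o(1)$ every example satisfies
$$\sum_{j=1}^k\big(\gamma\langle w,x_{i,j}\rangle\big)^2\le\frac{2n}{\pi}(2k+6n)\le6n^2 .$$
If $t_{i,j}$ is not central, then $|\gamma\langle w,x_{i,j}\rangle|>d/40-1\ge d/80$. The number of such $j$ is therefore at most $38400\,n^2/d^2<k/L$.

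**The list is robust.** Fix $i_1,\dots,i_L$. If all their labels are $+1$, then every $u_j$ is nonnegative at each of these points, and hence at their average.

Suppose that some label is $-1$. Each of the $L$ examples has fewer than $k/L$ non-central values. So there is a position $j$ at which all of $t_{i_1,j},\dots,t_{i_L,j}$ are central. For this $j$,
$$\sum_{r=1}^Lu_j(b_{i_r})\le(4-6L)+4(L-1)=-2L<0 .$$
After clearing denominators, we conclude that the list is $(k,6N_0^2,L)$-robust, where $N_0$ is the total length of $b_i$.

**Parameters.** We have $N_0=k\lceil C_0H^2n\rceil=k^d(\log N)^{O(1)}$ and
$$d\log k\le204\,a\kappa\sqrt{L/k}\,\log k\cdot\log N=\frac{204\,a\log N}{L}.$$
Since $L\le(\log N)^{1/3}$, it follows that
$$(N_0nk)^{C_1L}\le N^{204aC_1}(\log N)^{O(L)}\le N$$
for $a\le1/(408C_1)$. As before, $N\le T\le2^{(2c/a)n}$. For small enough $c$, Proposition 5.2 turns a time-$T$ weak learner into a distinguisher that contradicts Fact 3.1. ∎

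## 6 Removing Queries for Arbitrary Weights

*Proof of Theorem 1.5.* We learn a target on $\{0,1\}^{N_0}$ without queries. Every halfspace on the cube has a representation with integer weights, so every list labelled by the target is $(k,W,1)$-robust for some $W$.

Let $m=N_0+\lceil1/\varepsilon\rceil$, which we may assume is large. Choose $N=\mathrm{poly}(m)$ to bound the dimension $N_1$ of Proposition 4.2 for $L=1$ and all $\ell\le m$. Let $T=\mathrm{poly}(m)$ be the time the query learner needs in dimension $N$ to reach error $\varepsilon$ with probability $1-\varepsilon$. Let $M=R$ be the least power of two that is at least $T/\varepsilon$. Then $\log M\le m$.

To predict the label of a fresh point $b$, draw $M-1$ labelled examples and insert $b$ at a uniformly random position $i^*$. Choose a random hash function and perform a simulated run. If the run finds a collision or needs the missing label, predict arbitrarily. Otherwise evaluate its hypothesis at $X_{i^*}$.

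For the analysis, consider the same run with all $M$ labels available. The list consists of independent examples, and $i^*$ is independent of both the list and the run. The prediction can be wrong only if one of five events occurs:

- The run reads $y_{i^*}$. This has probability at most $T/M\le\varepsilon$.
- The run finds a collision. This has probability at most $1/m\le\varepsilon$, by collision resistance with the list given as advice.
- The run otherwise differs from a genuine run. By Corollary 4.3, this has probability at most $T/R\le\varepsilon$.
- The genuine run fails to reach error $\varepsilon$. This has probability at most $\varepsilon$.
- The genuine run reaches error $\varepsilon$ but errs at $X_{i^*}$. This has probability at most $\varepsilon$.

Fixing the training examples and the coins gives a hypothesis that can be evaluated in polynomial time and has expected error at most $5\varepsilon$. By Markov's inequality, its error is at most $10\varepsilon$ with probability at least $1/2$. Repeating the construction and choosing the best hypothesis on fresh examples gives a PAC learner. ∎
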